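# The Price of Double High-Dimensionality: Minimax Regret of Low-Rank Contextual Bandits with Gaussian Covariates and Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who sets assortments and prices in response to covariates faces a bandit problem with two large dimensions, $d_a$ for actions and $d_x$ for covariates. Cai, Chen, Wainwright and Zhao (2023) model the mean reward as $a^\top\Theta x$ with $\Theta$ of low rank, and leave the optimal regret open. We determine it up to powers of $\log T$ for every fixed rank. We assume i.i.d. standard Gaussian covariates and noise, a bounded signal, and a horizon $T\ge144d_a^4d_x^2$. Over the worst-case action set, the minimax regret is

$$\big(d_a+d_a^{5/8}d_x^{1/4}+d_x^{1/2}\big)\sqrt T .$$

The two dimensions therefore neither add nor multiply. Our policy works on every compact action set and does not need to know the rank. It is not computationally efficient, and its polynomial dependence on the rank is not optimized.

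## 1. Introduction

An online retailer decides which products to display and what to charge after observing its customers and market. Both the decision and the observation are long vectors. Cai et al. (2023) proposed linking them through a matrix of rank $r$, and called the result a doubly high-dimensional contextual bandit.

Low rank cuts the number of parameters from $d_ad_x$ to about $r(d_a+d_x)$. Its effect on regret is less clear, since learning the factors on one side requires some knowledge of those on the other. This paper determines how the two dimensions combine.

### 1.1 Background and Our Approach

Cai et al. prove regret $\tilde O(T^{5/6})$ for Gaussian covariates and the unit ball of actions, after a burn-in of order $(d_a+d_x)^6$. They ask for a tighter bound and a matching lower bound. We keep their distributional assumptions and allow any compact action set, since feasible assortments and prices do not form a ball.

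At fixed rank, two answers suggest themselves.

- The best bound we know of for general action sets is $\tilde O(\sqrt{d_a(d_a+d_x)T})$, from reductions to regression (Section 1.3). It contains the product $d_ad_x$.
- If the covariate factors were known, the regret would be of order $d_a\sqrt T$. If the action factors were known, it would be $\sqrt{d_xT}$. One might hope to pay only their sum.

Neither answer is correct. Our policy alternates between weak estimates of the two sets of factors, each improving the next, as in a power method. An arbitrary action set need not contain an action aligned with a weak estimate. The resulting loss produces the exponent $5/8$.

### 1.2 Main Contributions

All statements refer to the Gaussian model of Section 2.

1. **A policy for every action set.** For fixed rank, its regret is $\tilde O(\kappa\sqrt T+d_a^3d_x)$, where
$$\kappa=d_a+d_a^{5/8}d_x^{1/4}+d_x^{1/2}.$$
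For long horizons and up to logarithms, this improves on the product bound whenever $d_x\gg d_a$, by a factor of up to $\sqrt{d_a}$.

2. **A matching lower bound.** For $T\ge16\kappa^2$, some action set forces regret $\tilde\Omega(\kappa\sqrt T)$, already at rank one. An additive bound is therefore impossible.

3. **A weak optimization lemma.** On any finite symmetric action set, a fraction $q$ of the usual $d_a^2$ measurement budget secures a fraction $q/4$ of the best reward in expectation (Lemma 1).

### 1.3 Related Literature

**Large action spaces.** Foster et al. (2020), Xu and Zeevi (2020) and Zhu et al. (2022) treat rewards that are linear in the action. Their bounds scale as the square root of $d_aT$ times the complexity of the regression class, which here gives the product bound. They allow general covariates, which we do not. We borrow the inverse-gap weights of Abe and Long (1999), the reweighted designs of Zhu et al., and the epoch analysis of Simchi-Levi and Xu (2022).

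**Low-rank bandits.** In Jun et al. (2019) and Jang et al. (2024), the learner controls both sides of the matrix. For spherical action sets, Lattimore and Hao (2021) and Huang et al. (2021) show that adaptive exploration beats spectral estimation. The latter use the noisy power method (Hardt and Price 2014), the closest precursor of our search.

Yang et al. (2022) obtain additive bounds for multi-task linear bandits under conditions on the action sets. Jedra et al. (2024) study finitely many contexts. Lee et al. (2024) obtain $\tilde O(r(d_a+d_x)\sqrt T)$ in a low-rank logit model with a well-conditioned design.

**Tools.** Estimating a norm from about $\sqrt{d_x}$ samples is known (Kong and Valiant 2018), and related estimators have been used in bandits (Foster et al. 2019, Maiti et al. 2026). Lemma 1 combines stochastic localization (Eldan 2013) with minimax duality, used as in Bubeck et al. (2015). Our count of discovered factors is an eluder argument (Russo and Van Roy 2013). The planting step in the lower bound is related to channel resolvability (Han and Verdú 1993).

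### 1.4 Notation

From Section 3 on, $d=d_a$ and $D=d_x$. We write $|v|$ for the Euclidean norm and $P_S$ for orthogonal projection onto $S$. For a finite symmetric set $\mathcal B$, let $\|u\|_{\mathcal B}=\max_{b\in\mathcal B}\langle b,u\rangle$. The letter $C$ denotes universal constants, and $L=\lceil C_0\log T\rceil$ for a sufficiently large universal $C_0$.

### 1.5 Outline

Section 2 formulates the problem and Section 3 gives the policy. Section 4 states the theorems and derives the upper bound from two propositions. Section 5 concludes. Appendix A completes the upper bound, and Appendix B proves the lower bound.

## 2. Problem Motivation and Formulation

### 2.1 Formalizing the Model

The firm knows a compact set $\mathcal A\subset\mathbb R^{d_a}$. Its elements may, for example, list the attributes and prices of the displayed products. In round $t$ the firm observes $x_t\sim N(0,I_{d_x})$, chooses $a_t\in\mathcal A$, and receives

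$$y_t=a_t^\top\Theta x_t+\varepsilon_t,\qquad \varepsilon_t\sim N(0,1).$$

All covariates and noise variables are independent. The unknown matrix lies in

$$\mathcal M_r(\mathcal A)=\Big\{\Theta:\ \operatorname{rank}\Theta\le r,\ \max_{a\in\mathcal A}|\Theta^\top a|\le1\Big\}.$$

Thus the mean reward of each action has variance at most one over the covariates. We assume no lower bound on singular values.

### 2.2 Regret

The gap of an action is $\Delta(a,x)=\max_{a'\in\mathcal A}(a'-a)^\top\Theta x$. The cumulative regret and its minimax value are

$$R_T=\mathbb E\sum_{t=1}^T\Delta(a_t,x_t),\qquad R_T^*=\sup_{\mathcal A}\ \inf_{\text{policy}}\ \sup_{\Theta\in\mathcal M_r(\mathcal A)}R_T .$$

Since $|a^\top\Theta x|$ is at most the length of the projection of $x$ on the row space of $\Theta$,

$$\mathbb E\max_a|a^\top\Theta x|\le\sqrt r,\qquad \mathbb E\max_a\Delta(a,x)\le2\sqrt r. \tag{1}$$

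### 2.3 Where the Exponent Comes From

The following heuristic is not used in the proofs. Let $\Theta=\eta uv^\top$ with $|v|=1$ and $\max_a|\langle a,u\rangle|=1$, and allow $B/\eta^2$ rounds per step.

An action with $\langle a,u\rangle^2=\alpha$ yields an estimate of $v$ with squared correlation $B\alpha/d_x$. Using that estimate, the firm collects a fraction $q=B^2\alpha/(d_xd_a^2)$ of the information needed to learn $u$. Lemma 1 then gives a new action with $\langle a,u\rangle^2\approx q^2$.

Initially $\alpha\approx1/d_a$. Progress means $q^2\ge\alpha$, which requires $B\ge d_a^{5/4}d_x^{1/2}$. The corresponding regret is $\sqrt{BT}$.

## 3. Algorithm

We use two standard facts.

- **Optimal design** (Kiefer and Wolfowitz 1960). A compact set spanning $\mathbb R^d$ carries a finitely supported law whose second moment $V$ satisfies $a^\top V^{-1}a\le d$ throughout the set.
- **Boosting** (Nemirovski and Yudin 1983). Suppose an estimator has error at most $\rho$, in a known norm, with probability $3/4$. Then $L$ independent copies give error at most $3\rho$, except with probability $e^{-L/8}$.

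### 3.1 Warm-up

Restricting to the span of $\mathcal A$ can only reduce $d$. Let $\pi_0$ be an optimal design on $\mathcal A$. Change coordinates so that $\mathbb E_{\pi_0}aa^\top=I$ and $|a|^2\le d$. Then $\|\Theta\|_F\le1$. Replace $\mathcal A$ by a finite $1/T$-net containing the support of $\pi_0$, which adds at most one to the regret.

For $a_t\sim\pi_0$, the matrix $y_ta_tx_t^\top$ has mean $\Theta$ and expected squared Frobenius norm at most $4dD$. With boosting, $Cd^3DL^3$ rounds produce $\Theta_0$ such that

$$\|\Theta-\Theta_0\|_F\le1/(dL). \tag{2}$$

This estimate serves only to center rewards: $\tilde y_t=y_t-a_t^\top\Theta_0x_t$.

### 3.2 Probes and Queries

An epoch starts with a scale $\eta\le1$, a subspace $S\subseteq\mathbb R^D$, and an estimate $\hat\Theta=\hat\Theta P_S$. Put $z=P_Sx$ and

$$\hat\Delta(a,z)=\max_{a'}(a'-a)^\top\hat\Theta z,\qquad p(a,z)=\max\Big\{\eta,\ \frac{\eta}{\eta+\hat\Delta(a,z)}\Big\}.$$

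To *propose* $a$ is to play it with probability $p(a,z)$, and otherwise to play a greedy action, one with $\hat\Delta=0$. Every round of an epoch is a proposal.

Define a norm on $\mathbb R^d$ by

$$\|u\|_{\rm w}^2=\mathbb E\max_a p(a,z)\langle a,u\rangle^2 ,$$

and let $a_u(z)=a_{-u}(z)$ attain the maximum. For each $u$ in a finite symmetric $1/2$-net of the unit sphere of this norm, define the *probe*

$$b=\mathbb E\big[p(a_u(z),z)\,\langle a_u(z),u\rangle\,a_u(z)\big].$$

Let $\mathcal B$ be the set of probes. We have $\langle b,u\rangle=1$, and Cauchy–Schwarz gives $|\langle b,u'\rangle|\le\|u'\|_{\rm w}$ for every $u'$. Hence

$$\tfrac12\|u'\|_{\rm w}\le\|u'\|_{\mathcal B}\le\|u'\|_{\rm w},\qquad |\Theta^\top b|\le1. \tag{3}$$

To *run* $b$, propose $a_u(z_t)$. Set $c_t=\langle a_u(z_t),u\rangle$ if the proposal is accepted, and $c_t=0$ otherwise. Then

$$\mathbb E[c_ta_t]=b,\qquad \mathbb Ec_t^2=1,\qquad c_t^2\le1/\eta. \tag{4}$$

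During the epoch we enlarge $S$ to a subspace $S'$. Write

$$Q=I-P_{S'},\qquad M=\Theta Q,\qquad w_b=M^\top b .$$

Let $\pi$ be an optimal design on $\mathcal B$ with second moment $V$, and put $\tilde b=V^{-1/2}b$. There are two queries, each using $n$ rounds.

- A **row query** runs $b$ and returns $Q\Theta_0^\top b+\frac1n\sum_tc_t\tilde y_tQx_t$.
- A **column query** at a unit vector $h\perp S'$ runs independent probes $b_t\sim\pi$. With $g_t=\langle h,x_t\rangle$, it forms
$$U=V^{1/2}\Theta_0h+\frac1n\sum_tc_tg_t\tilde y_t\tilde b_t,\qquad \hat V=\frac1n\sum_tc_t^2g_t^2\,\tilde b_t\tilde b_t^\top .$$
If $\hat V\preceq2I$, it adds independent $N(0,(2I-\hat V)/n)$ noise to $U$. It returns $U$.

The next lemma turns a column query into new probes.

**Lemma 1 (Weak optimization).** *Let $\mathcal C\subset\mathbb R^d$ be finite and symmetric, with $|b|^2\le d$ for all $b\in\mathcal C$. For every $\sigma>0$ and $q\in(0,1]$, there is a randomized rule that maps $Y\sim N(u,\sigma^2I)$ to $b\in\mathcal C$ and satisfies*

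$$\mathbb E\langle b,u\rangle\ge\tfrac q4\|u\|_{\mathcal C}\qquad\text{whenever }\ \|u\|_{\mathcal C}\ge\sigma d\sqrt q .$$

Take $\mathcal C=V^{-1/2}\mathcal B$ and $\sigma^2=2L/n$. The **candidate law** of $U$ at level $q$ is the law on $\mathcal B$ obtained by adding $N(0,2(L-1)I/n)$ noise to $U$ and applying this rule. Sampling from it uses no rounds.

### 3.3 Step 1: Factor Discovery

The search keeps a list of $m$ scaled probes $\theta b$, with $0<\theta\le1$. The *image* of $\theta b$ is $\theta w_b$. Let $W$ be the unknown $D\times m$ matrix of listed images, and set

$$\tau=\frac{\eta^2}d,\qquad n=\Big\lceil\frac{C_1(m+1)^2\kappa^2}{\eta^2}\Big\rceil,\qquad \ell(w)=w^\top(WW^\top+\tau I)^{-1}w .$$

Here $C_1$ is a large universal constant. To *measure* $\theta b$, make a row query of $\lceil\theta^2n\rceil$ rounds and multiply it by $\theta$. We estimate the inner product of two images by the median of $L$ inner products of independent measurements.

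**Screening a law $\nu$.** For each $j=0,\dots,\lceil\log_2(1/\tau)\rceil$, draw $2^jL^2$ candidates from $\nu$ and scale them by $2^{-j/2}$. For each candidate, estimate the Gram matrix of the listed images together with its own image. All candidates share the measurements of the list.

- A candidate is *strong* if its estimated squared norm is at least $4\eta^2$.
- Otherwise it is *new* if the Schur complement at its coordinate, in the estimated Gram matrix plus $\tau I$, is at least $3\tau$.

**Search.** Start with an empty list and repeat the following.

1. Form the symmetric estimate $\hat\Gamma$ of $W^\top W$. Let $\lambda_1,\dots,\lambda_m$ be orthonormal eigenvectors of $\hat\Gamma+\tau I$, with eigenvalues $\gamma_i$.
2. Do the following $L$ times for each $i$. Measure the list afresh to get $\hat W$, and set $\hat v=\hat W\lambda_i$. If $\hat v\ne0$, make an $n$-round column query at $\hat v/|\hat v|$ and form its candidate law at level $q_i=\min\{1,\sqrt d\,\gamma_i/\eta^2\}$.
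3. Screen $\pi$ and all these laws. If a candidate is strong, return its unscaled probe. Otherwise, if a candidate is new, append one such scaled probe and repeat. If neither occurs, return "none".

Start with $S'=S$ and call Search repeatedly. When it returns its $j$-th probe $b$ of the epoch, estimate $w_b$ within $\eta/(4j)$ by a boosted row query of $CLj^2D/\eta^2$ rounds. Add this estimate to $S'$. Stop when Search returns "none".

### 3.4 Step 2: Policy Learning

Let $k=\dim S'$. For each $z$, take an optimal design on $\{\sqrt{p(a,z)}\,a:a\in\mathcal A\}$, and propose actions from it. Define

$$\psi_t=\mathbf 1\{\text{accepted}\}\,a_t(P_{S'}x_t)^\top .$$

This lies in a $dk$-dimensional space of matrices. Let $\Psi$ be its second-moment operator, which is known. Boost the estimator

$$\Theta_0P_{S'}+\Psi^{-1}\frac1{n'}\sum_{t=1}^{n'}\tilde y_t\psi_t,\qquad n'=\lceil Cd^2k/\eta^2\rceil,$$

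in the norm induced by $\Psi$. Call the result $\hat\Theta'$, with $\hat\Theta'=0$ if $k=0$.

**Algorithm 1.** Run the warm-up, and set $(\eta,S,\hat\Theta)=(1,\{0\},0)$. While $\eta\ge T^{-1/2}$, run Steps 1 and 2 and replace $(\eta,S,\hat\Theta)$ by $(\eta/2,S',\hat\Theta')$. Afterwards, play greedily. Stop at round $T$.

## 4. Regret Analysis

### 4.1 Upper and Lower Bounds

**Theorem 1.** *In the model of Section 2, for every compact $\mathcal A$, every $T\ge3$, every $r\ge1$ and every $\Theta\in\mathcal M_r(\mathcal A)$, Algorithm 1 satisfies*

$$R_T\le C(\log T)^C\big(r^6\kappa\sqrt T+\sqrt r\,d_a^3d_x\big).$$

**Theorem 2.** *For all $d_a,d_x$ and $T\ge16\kappa^2$, there is a finite set $\mathcal A$ of unit vectors with the following property. Every policy has*

$$R_T\ge\frac{\kappa\sqrt T}{C(\log T)^{5/2}}$$

*for some rank-one $\Theta$ with $\|\Theta\|_F\le1$.*

**Corollary 1.** *For fixed $r$ and $T\ge144d_a^4d_x^2$, the minimax regret $R_T^*$ is as follows, up to constants and powers of $\log T$.*

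| Regime | Minimax regret |
|---|---|
| $d_x\le d_a^{3/2}$ | $d_a\sqrt T$ |
| $d_a^{3/2}\le d_x\le d_a^{5/2}$ | $d_a^{5/8}d_x^{1/4}\sqrt T$ |
| $d_x\ge d_a^{5/2}$ | $\sqrt{d_xT}$ |

**Remark 1 (Dimension dependence).** Up to $d_a^{3/2}$ covariates come at no cost in the minimax rate. The interaction is largest at $d_x=d_a^2$, where the regret exceeds the additive benchmark by $d_a^{1/8}$. Because of the logarithms, these comparisons concern horizons such as those polynomial in the dimensions.

**Remark 2 (Adaptivity).** The policy never uses $r$. Restarting on doubling horizons removes its use of $T$ and changes only the constant $C$.

### 4.2 Proof of the Upper Bound

We may assume $d,D\le T$, since otherwise (1) gives the claim. For the analysis, imagine that every epoch runs to completion.

"With high probability" refers to the success of the boosting and repetition steps. Each fails with conditional probability at most $e^{-L/8}$. Until one fails, their number is polynomial in $T$ and $L$. For large $C_0$, all succeed with probability at least $1-1/T$.

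**Proposition 1 (Search).** *With high probability, Search uses at most $r^5L^C\kappa^2/\eta^2$ rounds. If it returns $b$, then $|w_b|\ge\eta$. If it returns "none", then $\max_b|w_b|\le CrL\eta$.*

**Proposition 2 (One epoch).** *With high probability, an epoch uses at most $r^6L^C\kappa^2/\eta^2$ rounds, and*

$$\rho(x)^2:=\max_ap(a,z)\big(a^\top(\hat\Theta'-\Theta)x\big)^2$$

*satisfies $\mathbb E\rho(x)^2\le Cr^3L^2\eta^2$ for a fresh covariate $x$.*

*Proof of Theorem 1.* For the estimate used in an epoch, define

$$\delta(x)=\max_a\big\{|a^\top(\hat\Theta-\Theta)x|-\Delta(a,x)/8\big\}\ge0 .$$

Comparing $a$ with a greedy action and with an optimal action gives, respectively,

$$\hat\Delta\le\tfrac98\Delta+2\delta,\qquad \Delta\le\tfrac87(\hat\Delta+2\delta). \tag{5}$$

Since $1/p\le1+\hat\Delta/\eta$, the next estimate satisfies

$$|a^\top(\hat\Theta'-\Theta)x|\le\rho\sqrt{1+\hat\Delta/\eta}\le\frac{\eta+\hat\Delta}9+\frac{9\rho^2}{4\eta}.$$

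By (5), the next value of $\delta$ is therefore at most $\frac29\delta+\frac\eta9+\frac{9\rho^2}{4\eta}$. Initially $\mathbb E\delta\le\sqrt r$, and $\eta$ halves in each epoch. Induction with Proposition 2 gives $\mathbb E\delta\le Cr^3L^2\eta$ throughout.

By (5), a greedy action has gap at most $\frac{16}7\delta$. For any proposed action,

$$p\Delta\le\tfrac87(\eta+2\delta)+\eta\max_a\Delta .$$

So each round has conditional expected regret at most $Cr^3L^2\eta$, provided the earlier steps succeeded.

An epoch of length $N$ occupies at most $\min\{T,N\}\le\sqrt{TN}$ actual rounds. It therefore contributes at most $r^6L^C\kappa\sqrt T$, and there are at most $L$ epochs. The final greedy phase contributes at most $Cr^3L^2\sqrt T$. By (1), the warm-up and the failure event contribute at most $C\sqrt r\,d^3DL^3$. ∎

## 5. Conclusions and Future Directions

With Gaussian covariates, fixed rank and a polynomially long horizon, the worst-case regret of the doubly high-dimensional model is $\kappa\sqrt T$ up to logarithms. The product of the dimensions can be avoided, but an interaction term remains.

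Three questions are left open. The first is the optimal dependence on the rank. The second is computation: our probe set is exponentially large, and the rule of Lemma 1 comes from a minimax argument. The third is the rate for general covariates, since our policy relies on the independence of orthogonal Gaussian projections.

## Appendix A. Technical Details for the Upper Bound

### A.1 Proof of Lemma 1

**Reduction to a prior.** Rules are measurable maps from $\mathbb R^d$ to the simplex on $\mathcal C$. They form a convex, weak-\* compact subset of $L^\infty$. For each $u$, the payoff $\mathbb E\langle b,u\rangle$ is affine and continuous in the rule.

By the finite intersection property, it suffices to treat finitely many $u$. By separation, it then suffices to prove the inequality on average over each prior on these points.

We may symmetrize the prior. Indeed, averaging a rule $b(Y)$ with $-b(-Y)$ gives a rule whose payoff at $u$ is the mean of the original payoffs at $u$ and $-u$.

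**Localization.** Put $\lambda=q\sigma^2$. For $0\le t\le q$, consider the observation

$$\mathrm dY_t=K_tu\,\mathrm dt+K_t^{1/2}\mathrm dB_t,\qquad K_t=(\Sigma_t+\lambda I)^{-1},$$

where $\Sigma_t$ is the posterior covariance of $u$. The prior is finite, so the posterior weights solve an equation with smooth coefficients on a simplex.

Let $b(u)\in\mathcal C$ attain $\|u\|_{\mathcal C}$. Write $\bar b_t$ and $\bar u_t$ for the posterior means, and $F_t=\operatorname{Cov}_t(b(u),u)$. For the innovation Brownian motion $B'$, the filtering equations are

$$\mathrm d\bar b_t=F_tK_t^{1/2}\mathrm dB'_t,\qquad \mathrm d\bar u_t=\Sigma_tK_t^{1/2}\mathrm dB'_t .$$

Hence $f(t)=\mathbb E\langle\bar b_t,\bar u_t\rangle$ satisfies $f(0)=0$ and

$$f'(t)=\mathbb E\operatorname{tr}(F_tK_t\Sigma_t)=\mathbb E\operatorname{tr}F_t-\lambda\,\mathbb E\operatorname{tr}(F_tK_t).$$

The first term equals $\mathbb E\|u\|_{\mathcal C}-f(t)$. For the second, use Cauchy–Schwarz and $s/(s+\lambda)^2\le1/(4\lambda)$:

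$$\lambda\operatorname{tr}(F_tK_t)=\lambda\,\mathbb E_t\langle b(u),K_t(u-\bar u_t)\rangle\le\lambda\sqrt{d\operatorname{tr}(K_t\Sigma_tK_t)}\le\frac{d\sqrt\lambda}2 .$$

By hypothesis, $d\sqrt\lambda\le\mathbb E\|u\|_{\mathcal C}$. Thus $f'\ge\frac12\mathbb E\|u\|_{\mathcal C}-f$, and

$$f(q)\ge\tfrac12(1-e^{-q})\,\mathbb E\|u\|_{\mathcal C}\ge\tfrac q4\,\mathbb E\|u\|_{\mathcal C}.$$

Drawing $u'$ from the posterior at time $q$ and returning $b(u')$ earns exactly $f(q)$.

**Comparison of experiments.** Since $K_t\preceq\lambda^{-1}I$, we can add a second observation $Y'$, with gain $\lambda^{-1}I-K_t$ and independent driving noise. The likelihood of the two paths is

$$\exp\big(\langle u,Y_q+Y_q'\rangle-q|u|^2/(2\lambda)\big).$$

So $\sigma^2(Y_q+Y'_q)$ is sufficient, and its law given $u$ is $N(u,\sigma^2I)$. A rule based on this statistic alone therefore earns $f(q)$. ∎

### A.2 Guarantees for the Queries

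Let $\Xi=\Theta-\Theta_0$ and $\zeta(x)=\max_a|a^\top\Xi x|\le\sqrt d\,|\Xi x|$. By (2) and Gaussian concentration, $\zeta^2\le4/(dL)$ except with probability $e^{-L/2}$. Applying Hölder's inequality on the exceptional event gives

$$\mathbb E[Z\zeta^2]\le10^{-3}/d\qquad\text{whenever }Z\ge0,\ \ \mathbb EZ\le1,\ \ \mathbb EZ^2\le T^{10}. \tag{6}$$

**Lemma 2.** *Assume (2).*

*(a) A row query has mean $w_b$ and covariance at most $2I/n$.*

*(b) Suppose $n\ge60d^2/\eta$, $\ 1/(2\sqrt d)\le q\le1$, and $\|Mh\|_{\mathcal B}^2\ge2qLd^2/n$. With probability at least $3/4$, the candidate law $\nu$ of a column query at $h$ satisfies*

$$\mathbb E_{b\sim\nu}\langle b,Mh\rangle^2\ge q^2\|Mh\|_{\mathcal B}^2/32 .$$

*Proof.* We have $\tilde y_t=\varepsilon_t+a_t^\top\Xi x_t$. The vector $Qx_t$ is independent of $(z_t,a_t,c_t)$, so (4) gives $\mathbb E[c_t\tilde y_tQx_t]=Q\Xi^\top b$. For a unit vector $h\perp S'$, apply (6) with $Z=c_t^2g_t^2$ to get $\mathbb E[c_t^2g_t^2\tilde y_t^2]\le2$. This proves (a).

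For (b), let $u=Mh$. Before the noise is added,

$$U=V^{1/2}u+R+\frac1n\sum_tc_tg_t\varepsilon_t\tilde b_t,$$

where $R$ is the centered average of the vectors $c_tg_t(a_t^\top\Xi x_t)\tilde b_t$. By (6), $\mathbb E|R|^2\le10^{-3}/n$. Also $\mathbb E\hat V=I$, and

$$\mathbb E\|\hat V-I\|_F^2\le3d^2/(\eta n)\le1/20 .$$

Condition on all variables of the query except the $\varepsilon_t$ and the added noise. If $\hat V\preceq2I$, the output has law $N(V^{1/2}u+R,2I/n)$. Its unconditional law is therefore within total variation $1/10$ of $N(V^{1/2}u,2I/n)$.

Suppose now that the output has exactly this Gaussian law. Let $\phi(g)\in[0,1]$ be the mean of $\langle b,u\rangle^2/\|u\|_{\mathcal B}^2$ when the rule receives $V^{1/2}u+\sigma g$. For standard Gaussian $g$, Lemma 1 and Jensen's inequality give

$$\bar\phi:=\mathbb E\phi(g)\ge q^2/16\ge1/(64d).$$

The corresponding mean under $\nu$ is

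$$\Phi(g)=\mathbb E_{g'}\,\phi\big(L^{-1/2}g+\sqrt{1-1/L}\,g'\big).$$

Gaussian hypercontractivity (Nelson 1973) states that $\|\Phi\|_2\le\|\phi\|_{1+1/L}$. Hence

$$\mathbb E\Phi^2\le\bar\phi^{\,2-2/L}\le e^{0.02}\bar\phi^2 .$$

Chebyshev's inequality gives $\mathbb P(\Phi<\bar\phi/2)<1/10$. Adding the total variation error proves (b). ∎

### A.3 Proof of Proposition 1

**Screening.** By Lemma 2(a), a measurement has covariance at most $2I/n$. The inner product of independent measurements of images $w,w'$ is unbiased, with variance at most

$$2(|w|^2+|w'|^2)/n+4D/n^2 .$$

Since $\kappa^2\ge\max\{d^2,d\sqrt D\}$, with high probability the median has error at most

$$\frac{\eta\,(|w|+|w'|+\eta)}{100(m+1)d}.$$

Consequently a strong candidate has $|w_b|\ge\eta$, and every other candidate has an image of norm at most $3\eta$. In particular, all listed images have norm at most $3\eta$. Gram matrices of at most $m+1$ such images are estimated within $\tau/2$ in operator norm.

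For a candidate with image $w$, the true Schur complement is $\tau(1+\ell(w))$. Schur complements are monotone in the positive semidefinite order, so the estimate is between $1/2$ and $3/2$ times this value. A new candidate therefore has $\ell(w)\ge1$. Every candidate with $\ell(w)\ge5$ is strong or new.

We have $\ell(w_b)\le1/\tau$, and so

$$\ell(w_b)\le5+\sum_j5\cdot2^j\,\mathbf 1\{\ell(w_b)\ge5\cdot2^j\},$$

where $j$ ranges over the at most $L$ screening scales. If $\mathbb E_\nu\ell(w_b)\ge10$, some $j$ has $\nu\{\ell(w_b)\ge5\cdot2^j\}\ge2^{-j}/L$. Thus:

> (∗) If $\mathbb E_\nu\ell(w_b)\ge10$, screening $\nu$ finds a strong or new candidate with high probability.

**Cost.** Each appended probe at least doubles $\det(I+WW^\top/\tau)$. Since $W$ has rank at most $r$,

$$2^m\le(1+9md/r)^r,\qquad\text{so}\qquad m\le CrL .$$

One screening costs at most $(4L^4+2Lm)n$ rounds. There are at most $m+1$ iterations, each with at most $mL+1$ laws, and forming a law costs at most $(m+1)n$ rounds. This gives the stated total.

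**A bound on the remaining signal.** Consider an iteration, and let $\mu=\max_b|w_b|$. By (∗), we may assume $\mathbb E_\pi\ell(w_b)<10$. The map $b\mapsto\ell(w_b)$ is a nonnegative quadratic form and $\pi$ is an optimal design. So $\ell(w_b)\le10d$ for every $b$.

Let $w^*=w_{b^*}$ have norm $\mu$, and put $H=WW^\top+\tau I$. Decompose

$$w^*=W\xi+w',\qquad \xi=W^\top H^{-1}w^*,\qquad w'=\tau H^{-1}w^* .$$

Then $|W\xi|\le\mu$ and $\tau|\xi|^2+|w'|^2=\tau\ell(w^*)\le10\eta^2$. It follows that

$$\sum_i\gamma_i\langle\xi,\lambda_i\rangle^2\le|W\xi|^2+\tfrac32\tau|\xi|^2\le\mu^2+15\eta^2 .$$

Define $A=\max_i\|MW\lambda_i\|_{\mathcal B}/\sqrt{\gamma_i}$, with $A=0$ if $m=0$. By Cauchy–Schwarz,

$$\mu^2\le\|Mw^*\|_{\mathcal B}\le A\sqrt{m(\mu^2+15\eta^2)}+\sqrt{10}\,\mu\eta .$$

Hence

$$\mu\le\max\{8\eta,\ 2A\sqrt m\}. \tag{7}$$

**Progress when $A$ is large.** Suppose that $\mu>8\eta$ and $A^2\ge10^6(L+m)\eta^2$. We show that the iteration finds a strong or new candidate with high probability. Together with (7), this proves the proposition.

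Let $i$ attain $A$, and write $v=W\lambda_i$, $\gamma=\gamma_i$ and $q=q_i$. The accuracy of $\hat\Gamma$ gives

$$\tau/2\le\gamma\le11m\eta^2,\qquad |v|^2\le\gamma,\qquad |W^\top v|\le2\gamma .$$

In particular $q\ge1/(2\sqrt d)$. Choose $b^\circ$ with $\langle w_{b^\circ},v\rangle=A\sqrt\gamma$, and let $P$ project onto the row space of $M$, which has dimension at most $d$.

In each repetition, $e=\hat v-v$ is centered with covariance at most $2I/n$. By Markov's inequality, (7) and the choice of $n$, with probability at least $3/4$ we have

$$|e|^2\le\frac{32D}n,\qquad |Pe|^2\le\frac{32d}n\le\gamma,$$

$$|W^\top e|^2\le\frac{288m\eta^2}n\le\gamma^2,\qquad \langle w_{b^\circ},e\rangle^2\le\frac{32\mu^2}n\le\frac{A^2\gamma}4 .$$

On this event,

$$\|M\hat v\|_{\mathcal B}^2\ge\frac{A^2\gamma}4,\qquad |\hat v|^2\le2\gamma+\frac{64D}n,\qquad (P\hat v)^\top H(P\hat v)\le17\gamma^2. \tag{8}$$

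For $h=\hat v/|\hat v|$, it follows that

$$\|Mh\|_{\mathcal B}^2\ge A^2\min\Big\{\frac1{16},\frac{n\gamma}{512D}\Big\}\ge\frac{2qLd^2}n .$$

For the first branch of the minimum, we used $q\le1$ and $n\ge d^2/\eta^2$. For the second, we used $q\le\sqrt d\,\gamma/\eta^2$ and $n^2\ge d^{5/2}D/\eta^4$. This is where the middle term of $\kappa$ enters.

Lemma 2(b) now gives, with conditional probability at least $3/4$,

$$\mathbb E_\nu\langle w_b,\hat v\rangle^2\ge q^2A^2\gamma/128 .$$

By Cauchy–Schwarz and (8), $\langle w_b,\hat v\rangle^2\le17\gamma^2\ell(w_b)$. Moreover,

$$\frac{q^2\eta^2}\gamma=\min\Big\{\frac{\eta^2}\gamma,\frac{d\gamma}{\eta^2}\Big\}\ge\frac1{11m}.$$

Therefore $\mathbb E_\nu\ell(w_b)\ge A^2/(24000\,m\eta^2)\ge10$. Each of the $L$ repetitions produces such a law with probability at least $9/16$, and (∗) finishes the proof. ∎

### A.4 Proof of Proposition 2

**Number of discoveries.** Let $b_j$ be the $j$-th returned probe and $f_j=\Theta^\top b_j$. When it is returned, $\operatorname{dist}(f_j,S')\ge\eta$. At that time, $\operatorname{dist}(f_i,S')\le\eta/(4i)$ for all $i<j$.

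Let $\ell_j=f_j^\top(\eta^2I+\sum_{i<j}f_if_i^\top)^{-1}f_j$. As in A.3, we can write $f_j=\sum_{i<j}\xi_if_i+f'$ with $|\xi|^2+|f'|^2/\eta^2=\ell_j$. Then

$$\eta\le\eta|\xi|/3+|f'|\le\eta\sqrt{10\ell_j/9},$$

so $\ell_j\ge0.9$. The $f_j$ have norm at most one and lie in the row space of $\Theta$. After $J$ discoveries, the determinant argument gives $1.9^J\le(1+J/(r\eta^2))^r$, and hence $J\le CrL$.

There are at most $L$ epochs, so $k\le CrL^2$. The bound on the number of rounds follows from Proposition 1.

**Error outside $S'$.** At the end of Step 1, Proposition 1 and (3) give $\|Mh\|_{\rm w}\le CrL\eta|h|$ for every $h$. The vector $Qx$ is independent of $z$, and $M$ has rank at most $r$. Therefore

$$\mathbb E\max_ap(a,z)(a^\top Mx)^2=\mathbb E\|Mx\|_{\rm w}^2\le Cr^3L^2\eta^2. \tag{9}$$

**Error inside $S'$.** Let $V_z$ be the second moment of the design in Step 2. For all $u$,

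$$\eta|u|^2\le\max_ap(a,z)\langle a,u\rangle^2\le d\,u^\top V_zu .$$

For a matrix $E=EP_{S'}$ we have $\|E\|_\Psi^2=\mathbb E[(Ex)^\top V_z(Ex)]$. Thus $\Psi\succeq(\eta/d)I$, and

$$\mathbb E\max_ap(a,z)(a^\top Ex)^2\le d\|E\|_\Psi^2. \tag{10}$$

The estimator is unbiased for $\Theta P_{S'}$, because $Qx_t$ is centered and independent of $(a_t,\psi_t)$. The variable $Z=\|\psi_t\|_{\Psi^{-1}}^2/(dk)$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le3d^2/\eta^2$. By (6), the mean squared error in the $\Psi$-norm is at most $2dk/n'$.

After boosting, (10) is at most $\eta^2$ for $E=\hat\Theta'-\Theta P_{S'}$. Combining this with (9) proves the proposition. ∎

## Appendix B. Proof of the Lower Bound

### B.1 The Two One-Sided Terms

For the first term, take $\mathcal A=\{\pm1\}^d/\sqrt d$ and $\Theta=\beta\sqrt d\,\omega e_1^\top$, with $\omega$ uniform on $\{\pm1\}^d$ and $\beta=1/(2\sqrt T)$. Flipping one sign changes the law of the history by Kullback–Leibler divergence at most $1/2$, hence by total variation at most $1/2$.

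Given $x_t$, each action coordinate is therefore wrong with probability at least $1/4$, at cost $2\beta|x_{t,1}|$. This gives $R_T\ge d\sqrt T/6$.

For the second term, take $\mathcal A=\{\pm e_1\}$ and $\Theta=\beta e_1\omega^\top$, with $\omega$ uniform on $\{\pm1\}^D$ and $\beta=1/(4\sqrt T)$. Flipping one sign changes the law by total variation at most $1/4$. The posterior mean $\bar\omega$ thus satisfies $\mathbb E\bar\omega_j^2\le1/4$, so $\mathbb E|\bar\omega|\le\sqrt D/2$.

Per round, the policy earns at most $\beta\sqrt{2/\pi}\,\mathbb E|\bar\omega|$ and the oracle earns $\beta\sqrt{2D/\pi}$. This gives $R_T\ge\sqrt{DT}/11$. In both constructions $\|\Theta\|_F\le1$.

If $D<d$, then $d^{5/8}D^{1/4}\le d$. If $d<L^{20}$, then $d^{5/8}D^{1/4}\le L^{5/2}(d+\sqrt D)$. In either case the two bounds above prove Theorem 2. From now on, assume $T\ge D\ge d\ge L^{20}$.

### B.2 The Hard Instance

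Set

$$N=\lceil e^{\sqrt d}\rceil,\qquad k=\frac{\sqrt d}{L^{10}},\qquad \gamma=\sqrt{k/D},\qquad \beta=\sqrt{\gamma/T}.$$

Note that $L^2\gamma\le1$. Draw $u_1,\dots,u_N$ independently from $N(0,I_d)$, and let

$$\alpha_j=\operatorname{sign}(u_j)/\sqrt d,\qquad \mathcal A=\{\pm\alpha_1,\dots,\pm\alpha_N\}.$$

Take $\Theta=\beta uv^\top$, with $v\sim N(0,I_D)$ independent of everything else. We use two models for $u$.

- In the *planted* model, $u=u_J$ for a uniform index $J$.
- In the *unplanted* model, $u$ is an independent standard Gaussian vector.

Assign a policy to each of the finitely many possible action sets, and condition on its random seed. Write $s_t=\langle a_t,u\rangle$ and

$$\mathcal E=\{|s_t|>L\text{ for some }t\le T\}.$$

We will show that $\mathbb P(\mathcal E)\le0.1$ in the planted model.

Let $\chi$ be smooth, with $\chi(s)=s$ for $|s|\le L$, $\ |\chi|\le2L$ and $|\chi'|\le1$. Replace the rewards by

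$$y_t=\langle\phi_t,v\rangle+\varepsilon_t,\qquad \phi_t=\beta\chi(s_t)x_t .$$

The original and clipped processes agree until $\mathcal E$ occurs, so $\mathbb P(\mathcal E)$ is unchanged.

With probability at least $1-2/N$, the action set satisfies

$$\max_{i\ne j}|\langle\alpha_i,\alpha_j\rangle|\le4d^{-1/4},\qquad \max_{|I|=d}\Big\|\sum_{j\in I}\alpha_j\alpha_j^\top\Big\|_{\rm op}\le C\sqrt d. \tag{11}$$

The first bound is Hoeffding's inequality with a union bound. For the second, a $d\times d$ sign matrix has norm at most $C(\sqrt d+t)$ except with probability $2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). Take $t^2=2d\log N$ and a union bound over $I$.

### B.3 The Score Process

Fix an action set. Let $\mathcal H_t$ be the history of covariates, actions and rewards, and let $\mathcal F_t=\sigma(u,\mathcal H_t)$. Given $\mathcal F_t$, the vector $v$ is $N(m_t,\Sigma_t)$, where

$$\Sigma_t=\Big(I+\sum_{i\le t}\phi_i\phi_i^\top\Big)^{-1},\qquad m_t=\Sigma_t\sum_{i\le t}\phi_iy_i .$$

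Given $\mathcal F_{t-1}$ and $x_t$, the reward is $N(\mu_t,\sigma_t^2)$, with

$$\mu_t=\langle\phi_t,m_{t-1}\rangle,\qquad \sigma_t^2=1+\phi_t^\top\Sigma_{t-1}\phi_t .$$

Let $\Lambda_t$ be the product, up to time $t$, of these densities divided by standard normal densities. It is the likelihood ratio against pure-noise rewards. It depends on $u$ only through $s_1,\dots,s_t$.

For a map $\omega$ from $\mathcal A$ to the unit ball of a Euclidean space, define

$$\partial_\omega=\sum_i\omega(a_i)\frac{\partial}{\partial s_i},\qquad I_t^\omega=\partial_\omega\log\Lambda_t-\partial_\omega\log\Lambda_{t-1}.$$

**Lemma 3.** *The $I_t^\omega$ are martingale differences for $(\mathcal F_t)$. There are events $\mathcal G_t^\omega\in\mathcal F_t$, all of which hold with probability at least $1-4e^{-D/2}$, such that on $\mathcal G_{t-1}^\omega$,*

$$\mathbb E\big[|I_t^\omega|^L\mid\mathcal F_{t-1}\big]^{1/L}\le CL^3\sqrt{k/T}.$$

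*Proof.* Let $X_t$ have rows $x_1,\dots,x_t$. Define $\mathcal G_t^\omega$ by

$$\|X_t\|_{\rm op}\le3\sqrt T,\qquad |m_t|\le CL\sqrt{\gamma D},\qquad \|\partial_\omega m_t\|_F\le C\sqrt{\gamma D}.$$

Except with probability $2e^{-D/2}$, we have $\|X_T\|_{\rm op}\le3\sqrt T$ and $|v|\le2\sqrt D$.

We use the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1). Let $h_i$ be determined before $\varepsilon_i$ is drawn, and put $V_t=\sum_{i\le t}h_ih_i^\top$. Except with probability $e^{-D}$, for all $t$,

$$\Big\|\sum_{i\le t}\varepsilon_ih_i\Big\|^2_{(9TI+V_t)^{-1}}\le\log\det\big(I+V_t/(9T)\big)+2D .$$

Apply it with $h_i=\chi(s_i)x_i/(2L)$ and with $h_i=\chi'(s_i)\,\omega(a_i)\otimes x_i$. In both cases $V_t\preceq9TI$ and $\operatorname{tr}V_t\le9TD$. So $|\sum_{i\le t}\varepsilon_ih_i|^2\le54TD$. Now

$$m_t=\Sigma_t\sum_{i\le t}\phi_i\big(\varepsilon_i+\langle\phi_i,v\rangle\big),$$

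$$\partial_\omega m_t=\beta\sum_{i\le t}\chi'(s_i)\big(\varepsilon_i+\langle\phi_i,v-2m_t\rangle\big)\,\omega(a_i)\otimes\Sigma_tx_i .$$

Using $\Sigma_t\preceq I$ and $L^2\gamma\le1$, we obtain

$$|m_t|\le CL\sqrt{\gamma D}+CL^2\gamma|v|\le CL\sqrt{\gamma D},$$

$$\|\partial_\omega m_t\|_F\le C\sqrt{\gamma D}+CL\gamma|v-2m_t|\le C\sqrt{\gamma D}.$$

This proves the claim about the events.

Next, $\xi_t=(y_t-\mu_t)/\sigma_t$ is standard normal given $\mathcal F_{t-1}$ and $x_t$, and

$$I_t^\omega=\xi_t\frac{\partial_\omega\mu_t}{\sigma_t}+(\xi_t^2-1)\frac{\partial_\omega\sigma_t^2}{2\sigma_t^2}.$$

This has conditional mean zero. On $\mathcal G_{t-1}^\omega$, differentiation gives

$$|\partial_\omega\mu_t|\le\beta|\langle m_{t-1},x_t\rangle|+2L\beta|(\partial_\omega m_{t-1})x_t|,$$

$$|\partial_\omega\sigma_t^2|\le4L\beta^2|x_t|^2+4L\beta^2\|X_{t-1}\|_{\rm op}^2|\phi_t|^2\le CL\beta^2|x_t|^2 .$$

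These bounds hold however the action depends on $x_t$. Gaussian moment bounds finish the proof, since $\beta^2D\le\beta\sqrt{\gamma D}=\sqrt{k/T}$. ∎

Burkholder's (1988) inequality for martingale differences in a Hilbert space gives

$$\Big\|\sum_tI_t\Big\|_p\le(p-1)\Big(\sum_t\|I_t\|_p^2\Big)^{1/2},\qquad p\ge2 .$$

Take $p=L$ and apply Markov's inequality. For fixed $t_0<t$, conditionally on $\mathcal F_{t_0}$ and except with probability $e^{-L}$,

$$\Big|\sum_{t_0<i\le t}\mathbf 1_{\mathcal G_{i-1}^\omega}I_i^\omega\Big|\le CL^4\sqrt k=Cd^{1/4}/L. \tag{12}$$

The map $\omega$ may be chosen at time $t_0$ from a fixed finite family.

### B.4 The Unplanted Model

Fix an action set satisfying (11). Let $G_t=\nabla_u\log\Lambda_t$, which corresponds to $\omega(a)=a$. Call $a_t$ *untried* if neither $a_t$ nor $-a_t$ was played earlier.

**Lemma 4.** *Except with probability $T^{-10}$, every untried action satisfies $|\langle a_t,G_{t-1}\rangle|\le3$.*

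*Proof.* For each $j$, define

$$\omega_j(a)=\tfrac14d^{1/4}\langle\alpha_j,a\rangle\,\mathbf 1\{a\ne\pm\alpha_j\}.$$

By (11), $|\omega_j|\le1$. The events of Lemma 3 hold for all these maps, and for $\omega(a)=a$, except with probability $4(N+1)e^{-D/2}\le e^{-L}$.

By (12) and Lemma 3, outside a further event of probability $2Te^{-L}$, we have for all $t$

$$|G_t|\le Cd^{1/4}/L,\qquad |G_t-G_{t-1}|\le1 .$$

Call $j$ *flagged* at time $t$ if $|\langle\alpha_j,G_t\rangle|>1$. If $d$ indices were flagged at once, (11) would give $d<C\sqrt d\,|G_t|^2$, contradicting the bound on $|G_t|$. So fewer than $d$ indices are flagged at each time.

Flagging at time $t_0$ is determined by $\mathcal F_{t_0}$. Apply (12) to $\omega_j$ for every $t_0<t$ and each of the first $d$ indices flagged at $t_0$. The total failure probability is at most $dT^2e^{-L}$.

Until $\pm\alpha_j$ is played,

$$\langle\alpha_j,G_t\rangle=4d^{-1/4}\,\partial_{\omega_j}\log\Lambda_t .$$

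This quantity is at most one in absolute value before $j$ is first flagged. It moves by at most one at that step, and by at most $C/L\le1$ in total afterwards. ∎

Given $(\mathcal H_{t-1},x_t,a_t)$, the density of $u$ is proportional to $e^{-|u|^2/2}\Lambda_{t-1}$. Let $\varphi(s)=\sinh(\max\{-L,\min\{s,L\}\})$. Integrating by parts in the direction $a_t$ gives the conditional identity

$$\mathbb E[s_t\varphi(s_t)]=\mathbb E\big[\varphi'(s_t)+\varphi(s_t)\langle a_t,G_{t-1}\rangle\big].$$

The event $\mathcal N_t$ that $a_t$ is untried is determined by the conditioning. Let $\mathcal Z$ be the exceptional event of Lemma 4. Since $\varphi'\le|\varphi|+1$,

$$\mathbb E\big[\mathbf 1_{\mathcal N_t}(|s_t|-4)|\varphi(s_t)|\big]\le1+\sinh(L)\,\mathbb E\big[|G_{t-1}|\mathbf 1_{\mathcal Z}\big].$$

The left side is at least $\sinh(L)\,\mathbb P(\mathcal N_t,|s_t|>L)-4\sinh4$.

The score is the conditional expectation of the score with $v$ observed:

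$$G_t=\mathbb E\Big[\beta\sum_{i\le t}\chi'(s_i)\langle v,x_i\rangle\varepsilon_ia_i\ \Big|\ \mathcal F_t\Big].$$

Hence $\mathbb E|G_t|^2\le\gamma D\le T$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal N_t,|s_t|>L)\le Ce^{-L}+T^{-4}.$$

The first round with $|s_t|>L$ must use an untried action. Summing over $t$, and adding the probability that (11) fails, gives

$$\mathbb P^{\rm un}(\mathcal E)\le0.02. \tag{13}$$

### B.5 Planting the Optimal Action

Let $\mathbb P^{\rm pl}$ and $\mathbb P^{\rm un}$ be the laws of $(u,\mathcal H_T)$ in the two models, averaged over the action set. Let $\mathbb P_0^{\rm pl}$ and $\mathbb P_0^{\rm un}$ be their versions with pure-noise rewards. In both models, the density with respect to the pure-noise version is the same function $\Lambda_T$. Therefore

$$\mathbb P^{\rm pl}(\mathcal E)\le\mathbb P^{\rm pl}(\Lambda_T>N^{1/4})+\mathbb P^{\rm un}(\mathcal E)+N^{1/4}\,\mathrm{TV}(\mathbb P_0^{\rm pl},\mathbb P_0^{\rm un}). \tag{14}$$

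**The last term.** With pure noise, the history depends on $u_1,\dots,u_N$ only through the actions, which take at most $2^{dT}$ values. The $u_j$ are independent, so their mutual informations with the history sum to at most $dT$. Thus

$$\mathrm{KL}(\mathbb P_0^{\rm pl}\,\|\,\mathbb P_0^{\rm un})=I(u_J;\mathcal H_T)\le\frac1N\sum_jI(u_j;\mathcal H_T)\le\frac{dT}N .$$

By Pinsker's inequality, the last term of (14) is at most $\sqrt{dT}\,N^{-1/4}\le0.01$.

**The first term.** Fix $u$ and the action set. Then

$$\mathbb E|m_t|^2=\mathbb E\operatorname{tr}(I-\Sigma_t)\le\mathbb E\sum_{i\le t}|\phi_i|^2\le4L^2\gamma D .$$

The chain rule for Kullback–Leibler divergence gives

$$\mathbb E\log\Lambda_T\le\sum_t\mathbb E\big[\mu_t^2+(\sigma_t^2-1)^2\big]\le CL^4\gamma^2D=C\sqrt d/L^6 .$$

The negative part of $\log\Lambda_T$ has mean at most one, and $\log N\ge\sqrt d$. By Markov's inequality, the first term of (14) is at most $0.01$.

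Together with (13), these bounds give $\mathbb P^{\rm pl}(\mathcal E)\le0.1$.

### B.6 The Regret

Return to the planted model with unclipped rewards. With probability at least $1/2$, the event $\mathcal E$ fails and

$$\langle\alpha_J,u\rangle\ge0.7\sqrt d,\qquad |u|\le2\sqrt d,\qquad \tfrac12\sqrt D\le|v|\le2\sqrt D,\qquad \sum_t|\langle v,x_t\rangle|\ge\tfrac12T|v| .$$

On this event, $\|\Theta\|_F\le4\beta\sqrt{dD}\le4\kappa/\sqrt T\le1$, and

$$\sum_t\Delta(a_t,x_t)\ge\tfrac14\beta(0.7\sqrt d-L)\,T\sqrt D\ge\tfrac18\beta T\sqrt{dD}=\frac{d^{5/8}D^{1/4}\sqrt T}{8L^{5/2}} .$$

Gaps are nonnegative, so the instances with $\|\Theta\|_F\le1$ contribute at least half this amount to the average regret. This holds for every assignment of policies to action sets. Hence on some action set every policy incurs that much regret for some admissible $\Theta$. Taking the largest of this bound and the two in B.1 proves Theorem 2. ∎
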